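# Computational Limits of Two-Sample Testing with Kernel Max-Sliced Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel max-sliced (KMS) Wasserstein distance compares two distributions along their most discriminating nonlinear projection. For any bounded kernel, about $\epsilon^{-2p}$ samples reveal a KMS $p$-Wasserstein separation $\epsilon$, but the test that achieves this must solve a nonconvex problem globally. We study how much of this guarantee survives when computation is limited. Consider bounded densities in a fixed dimension $d$, and a radial or product Matérn kernel of Sobolev smoothness $s\ge1$. We give a polynomial-time test that uses $\epsilon^{-\gamma}$ samples for any $\gamma$ above
$$\gamma^*=\max\Big\{2p,\ \min\Big\{\frac d2,\ \frac12+\frac{2d-1}{2s}\Big\}\Big\},$$
and we prove that $\gamma^*$ is the exact threshold for low-degree tests. For radial kernels and $p=2$, and for the Gaussian kernel and every $p$, efficiency costs nothing in the exponent, even for arbitrary distributions. For the kernel $e^{-\|x-y\|_1}$ the curse of dimensionality returns: under the noisy XOR conjecture, the polynomial-time threshold is exactly $\max\{2p,d/2\}$. For $p=1$, under the hypergraphic planted clique conjecture, a statistical–computational gap occurs exactly when $d\ge5$ and $s<(2d-1)/3$.

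## 1. Introduction

Optimal transport gives a geometric way to compare distributions, at a sample cost that grows exponentially with the dimension. One remedy is to compare one-dimensional projections. The max-sliced distance uses the best linear projection (Deshpande et al., 2019). The KMS distance uses the best projection in the unit ball of a reproducing kernel Hilbert space (RKHS) (Wang, Gao and Xie, 2022).

Wang, Boedihardjo and Xie (2025) proved that the empirical KMS distance converges at the dimension-free rate $n^{-1/(2p)}$ for every bounded kernel, and derived a two-sample test. They also showed that their finite-dimensional formulation of the statistic is NP-hard for worst-case coefficients, and proposed a semidefinite relaxation (SDR). Their statistical guarantee concerns the exact statistic and does not pass to the SDR (Remark 3.3). Worst-case hardness, in turn, does not exclude a different efficient test of equal power. It therefore remains open whether nonlinear slicing removes the curse of dimensionality for tests that can be computed.

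We show that the answer depends on the kernel. Our contributions are the following.

- We construct polynomial-time tests that detect separation $n^{-1/\gamma}$ for every $\gamma>\gamma^*$ (Theorem 3.1). For radial kernels, a variant requires no assumption on the distributions.
- We prove an unconditional matching lower bound for low-degree tests, a class that contains our bounded-density test (Theorem 4.1).
- We give two reductions that apply to all polynomial-time tests.
  - Noisy XOR gives the exact exponent for the $\ell_1$-Laplace kernel (Theorem 4.4).
  - Hypergraphic planted clique gives, for $p=1$, the exact smoothness at which a gap opens (Theorem 4.5).

The table lists the exponent $\gamma$ in the sample size $\epsilon^{-\gamma}$ for three common kernels.

| Kernel | Unrestricted tests | Efficient tests ($\gamma^*$) |
|---|---|---|
| Gaussian | $2p$ | $2p$ |
| $\ell_2$-Laplace | $2p$ | $\max\{2p,\ \frac52-\frac3{d+1}\}$ |
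| $\ell_1$-Laplace | $2p$ | $\max\{2p,\ \frac d2\}$ |

### Literature Review

Apart from Wang, Boedihardjo and Xie (2025), whose rates build on Boedihardjo (2024), the closest work is Niles-Weed and Rigollet (2022). They proved a statistical query lower bound for linear projections in growing dimension, and conjectured that efficient estimators cannot escape the curse of dimensionality. In fixed dimension, linear projections can be searched exhaustively in polynomial time. The gaps found here occur in fixed dimension and are caused by the nonlinearity.

The exponent $d/2$ also arises in testing against a known distribution in the unprojected distance $W_1$ (Do Ba et al., 2011). Fast optimal kernel tests are known for $L^2$ and maximum mean discrepancy separation (Choi, Pandey and Sarkar, 2026). Composite functions and additive models with an unknown link have been studied in estimation, without computational constraints, by Juditsky, Lepski and Tsybakov (2009) and Horowitz and Mammen (2007).

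Our upper bound uses adaptive polynomial approximation (Birman and Solomjak, 1967), multiscale couplings (see Weed and Bach, 2019), collision statistics (Batu et al., 2000), and scans over thin strips (Arias-Castro, Donoho and Huo, 2006). The lower bounds use the low-degree method (Kunisky, Wein and Bandeira, 2019; Brennan et al., 2021; Kunisky, 2024) and the link between XOR and rank-one tensors (Barak and Moitra, 2016). The Gaussianization, rotation and cloning steps in Appendix D follow Ma and Wu (2015), Brennan, Bresler and Huleihel (2018), and Brennan and Bresler (2020).

## 2. Background

Fix $d\ge2$ and $p\in[1,\infty)$, and let $\mathcal B=[0,1]^d$.

**Definition 2.1 (KMS Wasserstein Distance).** For a kernel $K$ with RKHS $\mathcal H$,
$$\mathcal{KMS}_p(\mu,\nu)=\max_{\|f\|_{\mathcal H}\le1}W_p(f_\#\mu,f_\#\nu),$$
where $W_p$ is the $p$-Wasserstein distance on $\mathbb R$.

**Definition 2.2 (Matérn Kernels).** Let $b$ divide $d$, and let $s\ge1$ satisfy $s>b/2$. Let $k_0:\mathbb R^b\to\mathbb R$ have $k_0(0)=1$ and Fourier transform proportional to $(1+\|\xi\|_2^2)^{-s}$. Split the coordinates into blocks of size $b$, and set
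$$K(x,y)=\prod_{i=1}^{d/b}k_0\big(x^{(i)}-y^{(i)}\big).$$
The kernel is *radial* if $b=d$.

Up to equivalence of norms, the RKHS on $\mathcal B$ is the Hilbert tensor product of $d/b$ copies of the Sobolev space $H^s([0,1]^b)$ (see Wendland, 2004). Unless stated otherwise, $K$ is such a kernel. We write
$$\kappa=\min\Big\{\frac d2,\ \frac12+\frac{2d-1}{2s}\Big\},\qquad \gamma^*=\max\{2p,\kappa\}.$$

**Example 2.3.** The $\ell_2$-Laplace kernel $e^{-\|x-y\|_2}$ has $b=d$ and $s=(d+1)/2$. The $\ell_1$-Laplace kernel $e^{-\|x-y\|_1}$ has $b=s=1$.

We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, with empirical distributions $\widehat\mu_n$ and $\widehat\nu_n$. Fix $B\ge2$, and let $\mathcal D$ be the set of distributions on $\mathcal B$ with density at most $B$.

**Definition 2.4 (Testing Exponent).** A sequence of tests *attains* $\gamma$ if its error probability tends to zero uniformly over $\mu=\nu\in\mathcal D$, and uniformly over $\mu,\nu\in\mathcal D$ with $\mathcal{KMS}_p(\mu,\nu)\ge n^{-1/\gamma}$.

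**Theorem 2.5 (Theorem 3.2 in Wang, Boedihardjo and Xie, 2025).** *If $K(x,x)\le1$, then with probability at least $1-\alpha$,*
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)\le2\big(C+4\sqrt{\log(2/\alpha)}\big)^{1/p}n^{-1/(2p)},$$
*where $C$ is universal.*

By the triangle inequality, the exact KMS statistic attains every $\gamma>2p$.

**Definition 2.6 (Low-Degree Tests).** A statistic has *degree* at most $k$ if it is a sum of square-integrable functions, each depending on at most $k$ observations. A *degree-$k$ test* rejects when such a statistic $T\ge0$ is at least $1$, where $\mathbb E T^2\to0$ uniformly under the null.

**Notations.** We write $[m]=\{1,\dots,m\}$, $\lambda$ for the uniform distribution on $\mathcal B$, and $\operatorname{osc}_Cf=\sup_Cf-\inf_Cf$. Constants $c,C$, constants in $\lesssim$ and $\asymp$, and exponents of running times may depend on all fixed parameters. A quantity is *negligible* if it is $n^{-\omega(1)}$. Real numbers are handled to polynomially many bits, and rounding errors are suppressed.

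## 3. Statistical Guarantees in Polynomial Time

**Theorem 3.1 (Efficient Tests).**

(I) *Every $\gamma>\gamma^*$ is attained by a deterministic polynomial-time test of constant degree.*

(II) *Let $K$ be radial and $\gamma>\max\{2p,\,1+(d-1)/s\}$. A deterministic polynomial-time test attains $\gamma$ with $\mathcal D$ replaced by the set of all probability measures on $\mathbb R^d$.*

A radial kernel has $s>d/2$, so $\kappa<5/2$ and $1+(d-1)/s<3$. The Gaussian RKHS embeds continuously in $H^s(\mathbb R^d)$ for every $s$. This gives the following.

**Corollary 3.2 (Dimension-Free Exponents).** *For the Gaussian kernel with $p\ge1$, and for every radial Matérn kernel with $p\ge3/2$, each $\gamma>2p$ is attained in polynomial time over all distributions on $\mathbb R^d$. For $p=1$ and densities in $\mathcal D$, every radial Matérn kernel admits a polynomial-time test that detects separation $n^{-2/5}$.*

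The test does not search for the projector. On a small box, the projector is close to a polynomial, and polynomials can be enumerated. We show that a large KMS distance must be visible either between the level sets of one polynomial on one box, or on an ordinary grid.

Let $J,A$ be large constants and $c$ a small one. Put
$$\epsilon=n^{-1/\gamma},\qquad \delta_j=(\epsilon/4)^{j/J},\qquad N_j=\delta_j^{-d/s},\qquad M_j=\delta_j^{-1-(d-1)/s}.$$
*Pixels* are the dyadic cubes of side $2^{-\lceil A\log_2n\rceil}$. A *box* is a product of $d/b$ dyadic cubes of $[0,1]^b$, each at least one pixel wide. A *histogram* is a collection of disjoint unions of pixels, called *bins*. The family $\mathcal F$ contains histograms of two kinds.

- **Grids.** Take all boxes of one shape.
- **Slab histograms of level $j\in[J]$.** Choose boxes $R_1\supseteq\dots\supseteq R_j$. For each $i\le j$, choose a polynomial $P_i$ of degree at most $\lceil s\rceil$ in each variable, whose values at the equispaced interpolation nodes of $R_i$ lie in $c\delta_i\mathbb Z\cap[-2,2]$. Group the pixels of $R_j$ by the value of $(\lfloor P_i/\delta_i\rfloor)_{i\le j}$ at their centers. Call the groups *slabs*. Cut each slab, in lexicographic order, into as few bins of volume at most $1/M_j$ as possible.

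Since $J$ is constant, $\mathcal F$ can be listed in polynomial time.

> **Algorithm 1: Slab Scan**
>
> 1. Let $n'=\lfloor n/2\rfloor$. For each $\mathcal S\in\mathcal F$ and each bin $C\in\mathcal S$, compute $S_C=\sum_{i\le n'}(\mathbf 1_C(x_i)-\mathbf 1_C(y_i))$. Compute $S'_C$ in the same way from the next $n'$ pairs.
> 2. Set $Z_{\mathcal S}=\sum_CS_CS'_C$ and $t_{\mathcal S}=1+nv_{\mathcal S}\sqrt{|\mathcal S|}$, where $v_{\mathcal S}$ is the largest bin volume.
> 3. For a small constant $\eta$ and a large constant integer $q$, reject if
> $$T=\sum_{\mathcal S\in\mathcal F}\Big(\frac{Z_{\mathcal S}}{n^\eta t_{\mathcal S}}\Big)^{2q}\ge1 .$$

Appendix A analyzes this test and gives the variant for part (II).

**Remark 3.3 (Comparison with the SDR).** The SDR maximizes the transport cost over positive semidefinite operators of unit trace. Since $\mathcal H$ contains the coordinate functions, its value is at least $cW_2^2(\widehat\mu_n,\widehat\nu_n)$. When $\mu=\nu=\lambda$, the square root of this value is therefore at least of order $n^{-1/d}$. For $d>4$, a rejection threshold of order $n^{-1/4}$ cannot be used with the SDR.

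## 4. Computational Lower Bounds

### 4.1 The Exact Threshold for Low-Degree Tests

**Theorem 4.1 (Matching Lower Bound).**

(I) *No test attains any $\gamma<2p$.*

(II) *Let $\gamma<\kappa$. There is $c>0$ and, for all large $n$, a prior on distributions $\nu\in\mathcal D$ with $\mathcal{KMS}_p(\lambda,\nu)\ge n^{-1/\gamma}$, such that every statistic $T$ of degree at most $n^c$ satisfies*
$$|\mathbb E_1T-\mathbb E_0T|\le o(1)\sqrt{\operatorname{Var}_0T}.$$
*Here $\mathbb E_0$ refers to $\mu=\nu=\lambda$, and $\mathbb E_1$ to $\mu=\lambda$ with $\nu$ drawn from the prior. In particular, no test of degree $n^c$ attains $\gamma$.*

Together with Theorem 3.1, this shows that the threshold is $\gamma^*$, from large constant degree up to degree $n^{o(1)}$.

*Proof sketch.* The hard density oscillates at scale $\delta$ across the level sets of a smooth additive function. On a cube of side $r\approx\delta^{1/s}$, the level sets are flat and form about $r/\delta$ slabs. Seeing two points in one slab of that cube takes about $r^{-d}\sqrt{r/\delta}=\delta^{-1/2-(2d-1)/(2s)}$ samples. To prevent a test from pooling evidence across cubes, we change the slopes at random on each of many scales. When $s>(2d-1)/(d-1)$, the available directions outnumber the subcubes at every scale, so two independent draws align on very few cubes. Appendix B gives the details.

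### 4.2 Reductions

Below, a problem is *hard* if the sum of the two error probabilities of every randomized polynomial-time test is bounded away from zero.

**Assumption 4.2 (Noisy $d$-XOR).** Let $d\ge3$ and $\zeta<d/2$. We observe $\lfloor m^\zeta\rfloor$ pairs $(k,y)$ with independent uniform $k\in[m]^d$. Under the null, the $y$ are independent fair signs. Under the alternative, $y=\xi\prod_iz_i(k_i)$, where $z_1,\dots,z_d\in\{\pm1\}^m$ are hidden and uniform, and the signs $\xi$ are independent with mean $1/2$. This problem is hard.

This is the partite form of the usual conjecture for random instances (Alekhnovich, 2003; Feldman, Perkins and Vempala, 2015). It follows from the usual form by splitting the variables into $d$ parts and keeping the equations that meet each part once. The easy instances of Błasiok et al. (2026) use specially constructed expanders and do not contradict it.

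**Assumption 4.3 (Hypergraphic Planted Clique; Zhang and Xia, 2018; Luo and Zhang, 2020).** Fix $k\ge2$ and $\zeta<1/2$. It is hard to distinguish a random $k$-uniform hypergraph on $V$ vertices with edge probability $1/2$ from one in which a clique of a given size at most $V^\zeta$ is planted on uniformly random vertices.

**Theorem 4.4 (The Curse of Dimensionality Returns).** *Let $d\ge3$. Under Assumption 4.2, no polynomial-time test attains any $\gamma<d/(2s)$. Hence, for the $\ell_1$-Laplace kernel, the infimum of the exponents attainable in polynomial time is $\max\{2p,d/2\}$.*

**Theorem 4.5 (Phase Transition).** *Let $p=1$. Under Assumption 4.3, polynomial-time tests attain every $\gamma>2$ if and only if $d\le4$ or $s\ge(2d-1)/3$.*

For example, the $\ell_2$-Laplace kernel has a gap exactly when $d\ge6$. The proofs are in Appendices C and D.

**Remark 4.6 (Computing the Distance).** Consider the $\ell_1$-Laplace kernel in a fixed dimension $d>4p$. Under Assumption 4.2, no polynomial-time algorithm approximates $\mathcal{KMS}_p(\widehat\mu_n,\widehat\nu_n)$ from below within a factor $n^\alpha$, for any $\alpha<\frac1{2p}-\frac2d$. Indeed, by Theorem 2.5, thresholding its output would attain some $\gamma<d/2$.

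## 5. Concluding Remarks

Kernels that share the same statistical guarantee can have very different computational limits. Radial Matérn kernels keep a testing exponent that is bounded independently of the dimension. Under Assumption 4.2, products of one-dimensional Matérn kernels do not.

Two limitations remain. The formula for $\gamma^*$ is proved in full for low-degree tests. For arbitrary polynomial-time tests, lower bounds above $2p$ are conditional, and we have not shown that they match $\gamma^*$ inside the hard phase when $s>1$. Also, the running time of Algorithm 1 is a polynomial whose degree grows with $d$ and as $\gamma\downarrow\gamma^*$, so we make no claim of practical speed.

## A. Proof of Theorem 3.1

Write $\sigma=\mu-\nu$. Let $\gamma_0\ge2p$ be the threshold in the part being proved, so that $\gamma>\gamma_0$. Choose $J$ so large that
$$3\eta:=(\gamma-\gamma_0-2p/J)/\gamma>0 .$$
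Under the alternative, let $f$ be an optimal projector. Then $\|f\|_{\mathcal H}\le1$ and $|f|\le1$. Call nested finite partitions $\mathcal P_1,\dots,\mathcal P_J$ *adapted* if $\operatorname{osc}_Cf\le2\delta_j$ for all $C\in\mathcal P_j$.

**Lemma A.1 (One Scale Carries the Signal).** *For adapted partitions, there is $j$ such that $\rho_j=\sum_{C\in\mathcal P_j}|\sigma(C)|$ satisfies*
$$n\rho_j^2\gtrsim n^{3\eta}\delta_j^{-\gamma_0}.\tag{1}$$

*Proof.* Match as much mass as possible within the sets of $\mathcal P_J$, then within those of $\mathcal P_{J-1}$, and so on. Match what is finally left arbitrarily. The mass remaining after level $j$ is $\rho_j/2$. Since $\delta_0=1$,
$$\epsilon^p\le(\epsilon/2)^p+\sum_{j=1}^J(2\delta_{j-1})^p\rho_j .$$
Thus $\rho_j\gtrsim\epsilon^{p/J}(\epsilon/\delta_j)^p$ for some $j$. As $\epsilon/\delta_j\le4$ and $2p\le\gamma_0$, we get $\rho_j^2\gtrsim\epsilon^{2p/J}(\epsilon/\delta_j)^{\gamma_0}$. Multiply by $n=\epsilon^{-\gamma}$. ∎

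### A.1 Two Families of Adapted Partitions

Fix a block of coordinates. Write $f=\sum_ku_k\otimes e_k$, where $(e_k)$ is an orthonormal basis of the RKHS of the other blocks. (If $b=d$, take $u_1=f$ and $e_1=1$.) Then $\sum_ke_k^2\equiv1$ and $\sum_k\|u_k\|_{H^s}^2\lesssim1$. For a dyadic cube $Q\subseteq[0,1]^b$ of side $\ell$, define
$$G=\Big(\sum_k|\nabla u_k|^2\Big)^{1/2},\qquad \omega(Q)=\sum_k|u_k|_{H^s(Q)}^2,$$
$$E(Q)=\ell^{s-b/2}\omega(Q)^{1/2},\qquad L(Q)=\ell^{1-b}\int_QG .$$
Here $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. The function $\omega$ is superadditive and bounded by a constant. Since $s\ge1$ and $s>b/2$, Sobolev embedding and Minkowski's inequality give $\|G\|_{L^t}\lesssim1$ for some $t\ge2$ with $t>b$. In particular,
$$E(Q)+L(Q)\lesssim\ell^\alpha\quad\text{for some }\alpha>0.\tag{2}$$

Let $u$ be any section of $f$ obtained by fixing the other blocks. By Cauchy–Schwarz, $|\nabla u|\le G$ and $|u|_{H^s(Q)}^2\le\omega(Q)$.

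On the unit cube, every $u\in H^s$ has a polynomial $P$ of degree less than $s$ with $\|u-P\|_{H^s}\lesssim|u|_{H^s}$ (Dupont and Scott, 1980). This norm controls $\|u-P\|_\infty$ and $\|\nabla(u-P)\|_{L^1}$. Also $\operatorname{osc}P\lesssim\|\nabla P\|_{L^1}$, by equivalence of norms on polynomials. Rescaling gives
$$\|u-I_Qu\|_{L^\infty(Q)}\lesssim E(Q),\qquad\operatorname{osc}_Qu\lesssim E(Q)+L(Q),$$
where $I_Q$ is interpolation at the equispaced nodes. Interpolation is bounded in the supremum norm, so we may treat one block at a time. For a box $R=\prod_iQ_i$, this yields
$$\|f-I_Rf\|_{L^\infty(R)}\lesssim\sum_iE(Q_i),\qquad \operatorname{osc}_Rf\lesssim\sum_i\big(E(Q_i)+L(Q_i)\big).\tag{3}$$

By (2) and (3), for large $A$ the subdivisions below stop before reaching pixel size, and $f$ varies by at most $\delta_J/10$ on each pixel.

**Lemma A.2 (Slabs).** *There are adapted partitions such that $\mathcal P_j$ consists of $O(M_j)$ slabs, which come from $O(N_j)$ slab histograms of level $j$.*

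*Proof.* Let $\delta=\delta_j$. In each block, subdivide a cube whenever $\ell>\delta^{1/s}$ or $E(Q)>c\delta$. By superadditivity, $O(\ell^{2s-b}\delta^{-2})$ cubes of side $\ell$ have $E(Q)>c\delta$. Summing over dyadic $\ell\le\delta^{1/s}$ shows that there are $O(\delta^{-b/s})$ final cubes. Their products form $O(N_j)$ boxes, and these partitions are nested in $j$.

In each block, Hölder's inequality gives
$$\sum_QL(Q)\le\sum_Q\|G\|_{L^b(Q)}\lesssim\delta^{-(b-1)/s}.$$
Using (3) and $s\ge1$,
$$\sum_R\Big(1+\frac{\operatorname{osc}_Rf}{\delta}\Big)\lesssim N_j+\delta^{-1}\delta^{-(b-1)/s}\delta^{-(d-b)/s}\lesssim M_j.\tag{4}$$

On each box of level $j$, let $P_j$ interpolate the values of $f$ rounded to $c\delta_j\mathbb Z$. Let $\bar x$ be the center of the pixel containing $x$. For small $c$, we have $|f(x)-P_j(\bar x)|\le\delta_j/2$.

Let $\mathcal P_j$ consist of the slabs defined by each box of level $j$, its ancestors, and their polynomials. These partitions are nested and adapted. On a box $R$, the integer $\lfloor P_j(\bar x)/\delta_j\rfloor$ takes $O(1+\operatorname{osc}_Rf/\delta_j)$ values. Given its value, each coarser integer takes at most four values. Since $J$ is constant, (4) bounds the number of slabs. ∎

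**Lemma A.3 (Boxes).** *If $b\le4$, there are adapted partitions into boxes with the following property. For each box shape of volume $v$, the boxes of that shape in $\mathcal P_j$ cover volume $O(\sqrt v\,\delta_j^{-d/2})$.*

*Proof.* In each block, subdivide whenever $E(Q)+L(Q)>c\delta_j$, and take products. By (3), the resulting partitions are adapted. We have
$$(E(Q)+L(Q))^2\lesssim\ell^{2-b}\Big(\omega(Q)+\int_QG^2\Big),$$
so $O(\ell^{2-b}\delta_j^{-2})$ cubes of side $\ell$ are subdivided. Hence the final cubes of side $\ell$ cover volume at most a constant times
$$\min\{1,\ell^2/\delta_j^2\}\le(\ell/\delta_j)^{b/2}.$$
The last inequality uses $b\le4$. Multiply over the blocks. ∎

### A.2 Proof of Part (I)

**Lemma A.4 (Concentration).** *Let $\mu,\nu\in\mathcal D$ and $\Delta_{\mathcal S}=n'^2\sum_{C\in\mathcal S}\sigma(C)^2$. Except with negligible probability, every $\mathcal S\in\mathcal F$ satisfies*
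$$|Z_{\mathcal S}-\Delta_{\mathcal S}|\le\tfrac12\Delta_{\mathcal S}+Ct_{\mathcal S}\log^4n .$$

*Proof.* Put $\tau=nv_{\mathcal S}$, $a=|\mathcal S|$ and $\ell=\log^2n$. Write $S=m+U$ and $S'=m+U'$, where $m=\mathbb ES$, so that $\|m\|_2^2=\Delta_{\mathcal S}$. Each bound below fails with negligible probability.

For a fixed vector $w$, Bernstein's inequality gives
$$|\langle w,U\rangle|\lesssim\ell(\sqrt\tau\|w\|_2+\|w\|_\infty),\tag{5}$$
and likewise for $U'$. Coordinate vectors give $\|U\|_\infty\lesssim\ell(1+\sqrt\tau)$.

We also have $\|U\|_2\lesssim\ell(1+\sqrt{\tau a})$. For $\tau\ge1$, this follows from the last bound. For $\tau<1$, the bins contain $O(\tau a+\ell)$ observations, and we use $\|U\|_2^2\le\|U\|_\infty\|U\|_1$.

Condition on $U$ and apply (5) to $U'$ with $w=U$. This gives $|\langle U,U'\rangle|\lesssim\ell^2t_{\mathcal S}$. Taking $w=m$ gives
$$|\langle m,U+U'\rangle|\le C\ell(1+\sqrt\tau)\|m\|_2\le\tfrac12\|m\|_2^2+C'\ell^2t_{\mathcal S}.$$
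Expand $Z_{\mathcal S}=\langle m+U,m+U'\rangle$ and take a union bound over $\mathcal F$. ∎

Under the null, $T\le|\mathcal F|(Cn^{-\eta}\log^4n)^{2q}$ except with negligible probability. Also, $T$ is always polynomially bounded. Hence $\mathbb ET^2\to0$ when $q$ is large. The degree of $T$ is at most $4q$.

Under the alternative, by Lemma A.4, it suffices to find $\mathcal S$ with $\Delta_{\mathcal S}\ge n^{2\eta}t_{\mathcal S}$.

**Case 1: $\kappa=\frac12+\frac{2d-1}{2s}$.** Apply Lemma A.1 to the partitions of Lemma A.2, and drop the index $j$. Note that $\sqrt{NM}=\delta^{-\kappa}$. Cutting the slabs into bins leaves $O(M)$ bins and does not decrease $\rho$. Summing over the $O(N)$ histograms and using Cauchy–Schwarz,
$$\sum_{\mathcal S}\Delta_{\mathcal S}\gtrsim\frac{n^2\rho^2}{M},\qquad \sum_{\mathcal S}t_{\mathcal S}\lesssim N+n\sqrt{N/M}\lesssim n\sqrt{N/M}.$$
The last step uses $n\gtrsim\sqrt{NM}$, which follows from (1) and $\rho\le2$. So some $\mathcal S$ has
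$$\Delta_{\mathcal S}/t_{\mathcal S}\gtrsim n\rho^2/\sqrt{NM}\gtrsim n^{3\eta}.$$

**Case 2: $\kappa=\frac d2<\frac12+\frac{2d-1}{2s}$.** Here $s<2+\frac1{d-1}$. This forces $b\le4$, since $b\ge5$ would imply $d\ge5$ and $s>5/2$. Apply Lemma A.1 to the partitions of Lemma A.3.

There are $O(\log^dn)$ shapes, so the boxes of one shape contribute $\rho'\gtrsim\rho/\log^dn$. Let $v$ be the volume of one such box, and $W$ their total volume. Then
$$\rho'/B\le W\lesssim\sqrt v\,\delta^{-d/2}.$$
The grid $\mathcal S$ of this shape satisfies
$$\Delta_{\mathcal S}\gtrsim n^2\rho'^2v/W\gtrsim(n\rho'^2\delta^{d/2})\,n\sqrt v .$$
Moreover, $n\sqrt v\gtrsim n\rho'\delta^{d/2}\gtrsim1$, so $t_{\mathcal S}=1+n\sqrt v\lesssim n\sqrt v$. By (1), $\Delta_{\mathcal S}/t_{\mathcal S}\gtrsim n^{3\eta}/\log^{2d}n$. ∎

### A.3 Proof of Part (II)

Let $\mathcal C$ consist of all integer translates of slabs. For $C\in\mathcal C$, put
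$$w_C=\mu(C)+\nu(C)+\frac{\log n}n,$$
and define $\widehat w_C$ in the same way from the empirical distributions. Reject if some $C\in\mathcal C$ satisfies
$$|\widehat\mu_n(C)-\widehat\nu_n(C)|>\log n\,\sqrt{\widehat w_C/n}.$$
Only unit cubes that contain data need to be examined, so this takes polynomial time.

With probability $1-o(1)$, every $C\in\mathcal C$ satisfies
$$|\widehat\mu_n(C)-\mu(C)|+|\widehat\nu_n(C)-\nu(C)|\lesssim\sqrt{w_C\log n/n}.\tag{6}$$
For unit cubes of $(\mu+\nu)$-mass at least $n^{-3}$, this follows from Bernstein's inequality and a union bound. With probability $1-O(1/n)$, no other unit cube contains two observations, and then (6) holds there too. By (6), $\widehat w_C\asymp w_C$, so the test accepts under the null.

Under the alternative, let $a_U=\|f\|_{H^s(U)}$ for each integer unit cube $U$. Then $\sum_Ua_U^2\lesssim1$. At level $j$, merge all cubes with $a_U\le c\delta_j$ into a single set. There $|f|\le\delta_j/2$, and we use the zero polynomial.

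On every other cube, repeat the construction of Lemma A.2 with the side condition $\ell>(\delta_j/a_U)^{1/s}$. By homogeneity, it produces
$$O\big((a_U/\delta_j)^{1+(d-1)/s}\big)=O\big((a_U/\delta_j)^{\gamma_0}\big)$$
slabs. Since $\gamma_0\ge2$, the total number is $M\lesssim\delta_j^{-\gamma_0}$. These partitions are adapted.

Choose $j$ as in Lemma A.1, so that $M\lesssim n^{1-3\eta}$. Because $\sigma(\mathbb R^d)=0$, the slabs contribute at least $\rho_j/2$. If the test accepted, (6) and Cauchy–Schwarz would give
$$\rho_j\lesssim\log n\sum_C\sqrt{w_C/n}\lesssim\log n\sqrt{M/n},$$
where the sum is over the slabs of $\mathcal P_j$. This contradicts (1). ∎

## B. Proof of Theorem 4.1

For part (I), let $\mu$ be the equal mixture of the uniform distributions on the parts of $\mathcal B$ where the first coordinate is at most $1/3$ and at least $2/3$. Let $\nu$ give these parts weights $\frac12\pm\tau$. A multiple of the first coordinate shows that $\mathcal{KMS}_p(\mu,\nu)\gtrsim\tau^{1/p}$. Take $\tau=Cn^{-p/\gamma}$. The two sample laws have Kullback–Leibler divergence $O(n\tau^2)=o(1)$, so no test separates them.

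For part (II), we first build the hard family. The notation is independent of Appendix A.

### B.1 Projectors with Hidden Slopes

Let $s_*=(2d-1)/(d-1)$. Fix $s'\ge s$ with $s'>s_*$, and fix a depth $D$. For a large integer $m$, put
$$q=\lceil m^{(s'-1)/d}\rceil,\qquad L=20(2q)^d\asymp m^{s'-1},\qquad a=L^{D+1},$$
$$r=(2m)^{-D},\qquad N=m^{dD},\qquad \delta=\frac r{aL}\asymp m^{-D-(D+2)(s'-1)} .$$
The sample size will be of the order of a fixed power of $m$.

For $i\in[d]$, let $\mathcal V_i$ be the set of integers with $d$ digits in base $2q$, all less than $q$, whose $i$-th digit is zero. Since $s'>s_*$, there is $\beta>0$ with
$$|\mathcal V_i|=q^{d-1}\ge m^{1+\beta}.$$
Expansions in base $2q$ with digits in $(-q,q)$ are unique. Therefore
$$\bigcap_i(\mathcal V_i-\mathcal V_i)=\{0\}.\tag{7}$$

A *label* is an array $v=(v_{i,l})_{i\in[d],\,l\in[D]}$ with $v_{i,l}\in\mathcal V_i$. Its slope $w(v)\in\mathbb R^d$ has coordinates
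$$w_i(v)=1+\sum_lv_{i,l}L^{-l-1}.$$
Let $\mathcal K=\{(a+1)L,(a+2)L,\dots,2aL\}$.

**Lemma B.1 (Separated Frequencies).** *If $k,k'\in\mathcal K$ and $(k,v)\ne(k',v')$, then $\|kw(v)-k'w(v')\|_\infty\ge L/4$.*

*Proof.* This is immediate if $v=v'$. Otherwise write $w=w(v)$ and $w'=w(v')$. Let $l$ be the first level at which the labels differ, and put $\Delta_i=v'_{i,l}-v_{i,l}$.

All entries lie in $[0,L/20]$. Thus $1\le w_i\le1+1/(10L)$, and
$$|L^{l+1}(w_i'-w_i)-\Delta_i|\le\tfrac1{10}.$$
It follows that
$$|L^{l+1}(w'_i/w_i-1)-\Delta_i|\le\tfrac14 .$$
By (7), the integers $\Delta_i$ are not all equal. So two of the ratios $w_i'/w_i$ differ by at least $L^{-D-1}/2$. The two corresponding numbers $k-k'w_i'/w_i$ then differ by at least $L/2$. One of them has absolute value at least $L/4$. Multiply it by $w_i\ge1$. ∎

Starting from $[0,1]$, divide each interval $I_{j_1\dots j_{l-1}}$ into $m$ equal parts, and let $I_{j_1\dots j_l}$ be the middle half of part $j_l$. Its length is $r_l=(2m)^{-l}$. Each array $j\in[m]^{d\times D}$ then indexes a cube $R_j$ of side $r$. There are $N$ such cubes, they are disjoint, and $Nr^d\asymp1$.

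A *code* $z$ is a collection of maps $z_{i,l}:[m]\to\mathcal V_i$. It gives $R_j$ the label $z(j)=(z_{i,l}(j_{i,l}))_{i,l}$. Fix a smooth $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. With $c_I$ the center of $I$, define
$$f_z(x)=\sum_{i=1}^d\Bigg[x_i+\sum_{l=1}^D\ \sum_{I=I_{j_1\dots j_l}}\frac{z_{i,l}(j_l)}{L^{l+1}}\,(x_i-c_I)\,\chi\Big(\frac{x_i-c_I}{r_l}\Big)\Bigg].$$

For fixed $i$ and $l$, the summands have disjoint supports. Their sum has $H^t$ norm $O(L^{-l}r_l^{1-t})$ for each integer $t\ge0$, and hence for $t=s$ by interpolation. Since $L\ge m^{s-1}$, this norm is $O(1)$. As $f_z$ is additive, $\|f_z\|_{\mathcal H}\lesssim1$ for every block size $b$.

On $R_j$, the function $f_z$ equals an affine function $f_{j,v}$ with gradient $w(v)$. This affine function depends only on $j$ and $v=z(j)$.

### B.2 Atoms and Links

Fix a smooth $\psi\ge0$ supported in $(-\frac12,\frac12)^d$ with $\int\psi^2=2$. Let $c_j$ be the center of $R_j$. For $e=(k,j,v)$, let $\phi_e$ be the function
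$$r^{-d/2}\,\psi\Big(\frac{x-c_j}r\Big)\cos\Big(\frac{2\pi kf_{j,v}(x)}r\Big)$$
minus its mean over $\mathcal B$.

The Fourier transforms of $\psi$ and $\psi^2$ decay faster than any power, so the subtracted mean is negligible. By Lemma B.1 and the product formula for cosines, the following hold in $L^2(\lambda)$ up to negligible errors, with $c_0=\frac12\int\psi$:
$$\langle\phi_e,\phi_{e'}\rangle=\mathbf 1\{e=e'\},\tag{8}$$
$$\big\langle\phi_{k,j,v},\,\cos(2\pi k'f_z/r)\big\rangle=c_0r^{d/2}\,\mathbf 1\{k=k',\ v=z(j)\}.\tag{9}$$

For a nonempty $S_0\subseteq\mathcal K$ and independent fair signs $(h_k)$, define the *link*
$$g(t)=|S_0|^{-1/2}\sum_{k\in S_0}h_k\cos(2\pi kt/r).$$
Hoeffding's inequality on a net of polynomial size shows that $\|g\|_\infty\le C\sqrt{\log m}$ with probability $1-o(1)$. Call the signs *good* in that case. Bernstein's inequality for trigonometric polynomials then gives $\|g'\|_\infty\lesssim\sqrt{\log m}/\delta$. So, for good signs and any $\nu$ and $z$,
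$$\mathcal{KMS}_p(\lambda,\nu)\ge\mathcal{KMS}_1(\lambda,\nu)\gtrsim\frac{\delta}{\sqrt{\log m}}\Big|\int g\circ f_z\,d(\nu-\lambda)\Big|.\tag{10}$$

### B.3 Proof of Part (II)

As $m\to\infty$,
$$\frac{\log(N\sqrt a)}{\log(1/\delta)}\longrightarrow\gamma_D:=\frac{dD+(D+1)(s'-1)/2}{D+(D+2)(s'-1)} .$$
As $D\to\infty$, $\gamma_D$ tends to $\frac12+\frac{2d-1}{2s'}$. This in turn tends to $\kappa$ as $s'\downarrow\max\{s,s_*\}$. So we can fix $s'$, $D$ and $\gamma'$ with $\gamma<\gamma'<\gamma_D$. Choose $m$ with $\delta^{-\gamma'}\asymp n$. Then $N\sqrt a\ge n^{1+c_1}$ for some $c_1>0$.

Take $S_0=\mathcal K$, draw $z$ uniformly, and draw $h$ conditionally on being good. Set
$$F=(aN)^{-1/2}\sum_{k\in\mathcal K}h_k\sum_j\phi_{k,j,z(j)},\qquad d\nu=\Big(1+\frac F{\log m}\Big)d\lambda .$$
Up to a negligible constant, $F$ equals $(Nr^d)^{-1/2}\psi((x-c_j)/r)\,g(f_z(x))$ on $R_j$ and vanishes off these cubes. Hence $\|F\|_\infty\lesssim\sqrt{\log m}$. Since $\int F=0$, we have $\nu\in\mathcal D$ for large $m$.

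By (9), $\langle F,g\circ f_z\rangle\asymp1$. So (10) gives
$$\mathcal{KMS}_p(\lambda,\nu)\gtrsim\delta/\log^{3/2}m,$$
which exceeds $n^{-1/\gamma}$ for large $n$.

Let $F'$ be an independent copy of $F$. By (8), up to a negligible error,
$$\langle F,F'\rangle=\frac{\langle h,h'\rangle}{aN}\prod_{i,l}A_{i,l},\qquad A_{i,l}=\#\{u\in[m]:z_{i,l}(u)=z'_{i,l}(u)\}.$$
The $A_{i,l}$ are independent binomials of mean at most $1$. Their factorial moments are at most $1$, so $\mathbb EA_{i,l}^t\le t^t$ for integers $t\ge1$. Khintchine's inequality gives $\mathbb E|\langle h,h'\rangle|^t\le4(ta)^{t/2}$, where the factor $4$ accounts for the conditioning. Therefore
$$\mathbb E|\langle F,F'\rangle|^t\le\Big(\frac{Ct^{dD+1}}{N\sqrt a}\Big)^t .$$

The likelihood ratio is $\Lambda=\mathbb E_F\prod_{i\le n}(1+F(y_i)/\log m)$. Because $\int F=0$, expanding this product gives its Hoeffding decomposition. Its orthogonal projection $\Lambda'$ onto statistics of degree at most $n^c$ keeps the terms with at most $n^c$ factors. Thus
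$$\|\Lambda'-1\|_2^2\le\sum_{1\le t\le n^c}\binom nt\mathbb E|\langle F,F'\rangle|^t\le\sum_{t\ge1}\big(Cn^{c(dD+1)-c_1}\big)^t=o(1)$$
when $c<c_1/(dD+1)$.

For $T$ of degree at most $n^c$, we have $\mathbb E_1T-\mathbb E_0T=\langle\Lambda'-1,\,T-\mathbb E_0T\rangle$. Cauchy–Schwarz gives the stated inequality. For a low-degree test it follows that $\mathbb E_1T\to0$, so its power under the prior tends to zero. ∎

## C. Proof of Theorem 4.4

Choose $\zeta\in(s\gamma,d/2)$, and let $n=\lfloor m^\zeta\rfloor$. Let $H$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Divide $\mathcal B$ into $m^d$ equal cells.

Map each pair $(k,y)$ to a uniform point $x$ of cell $k$ subject to $\prod_iH(mx_i)=y$. Under the null, the resulting points are i.i.d. from $\lambda$. Under the alternative, given $z$, they are i.i.d. from the distribution $\nu\in\mathcal D$ with density $1+F/2$, where
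$$F(x)=\prod_iu_i(x_i),\qquad u_i(t)=z_i(\lceil mt\rceil)H(mt).$$

Mollify $\mathbf 1\{u_i=-1\}$ at scale $c/m$ to obtain $\tilde u_i$. For small $c$, this changes the function on a set of measure at most $1/(8d)$, and $\|\tilde u_i\|_{H^s}\lesssim m^s$. The function
$$f(x)=m^{-s}\sum_i\tilde u_i(x_i)$$
therefore has $\|f\|_{\mathcal H}\lesssim1$. Moreover, $\cos(\pi m^sf)=F$ on a set of volume at least $7/8$, so
$$\int\cos(\pi m^sf)\,d(\nu-\lambda)\ge\tfrac38 .$$
Since $t\mapsto\cos(\pi m^st)$ is $\pi m^s$-Lipschitz, $\mathcal{KMS}_p(\lambda,\nu)\gtrsim m^{-s}$. This exceeds $n^{-1/\gamma}$ for large $m$.

A test attaining $\gamma$, applied to these points and $n$ fresh uniform points, would contradict Assumption 4.2. The claim for the $\ell_1$-Laplace kernel follows from Theorems 3.1(I) and 4.1(I), since $s=1$ gives $\kappa=d/2$. ∎

## D. Proof of Theorem 4.5

The stated condition is equivalent to $\kappa\le2$, and in that case Theorem 3.1 applies. Suppose $\kappa>2$. We use the construction of Appendices B.1 and B.2.

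**Step 1: Parameters.** Choose $s'$ with $\frac12+\frac{2d-1}{2s'}>2$. Then decrease $\beta$ until
$$d+\frac{s'-1}{2+\beta}>2s'.$$
Keep only $\lfloor m^{1+\beta}\rfloor$ elements of each $\mathcal V_i$, and put $V=m\lfloor m^{1+\beta}\rfloor$. Let $D_0$ be the largest integer with $(2+\beta)D_0<(D+1)(s'-1)$, so that $V^{D_0}\le a$. For a large fixed $D$, there is $c_2>0$ such that
$$E:=m^{dD+D_0}\ge m^{c_2}\delta^{-2}\tag{11}$$
for all large $m$.

Consider hypergraphs of order $\mathsf k=dD+D_0$ on $\mathsf kV$ vertices, with clique size $\mathsf km$. Assumption 4.3 applies, because $1/(2+\beta)<1/2$.

Split the vertices into $\mathsf k$ equal parts. Identify $dD$ of them with the sets $[m]\times\mathcal V_i$, one for each pair $(i,l)$. Embed the product of the other $D_0$ parts injectively in $\mathcal K$. Each potential edge with one vertex in every part now corresponds to a distinct index $e=(k,j,v)$.

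Let $S$ be the set of such edges inside the clique, with $S=\emptyset$ under the null. Under the alternative, $S=S_0\times\prod_{i,l}S_{i,l}$, where $S_0\subseteq\mathcal K$ and $S_{i,l}\subseteq[m]\times\mathcal V_i$. With probability $1-o(1)$:

- $|S_0|\asymp m^{D_0}$;
- each $S_{i,l}$ has at least $m/2$ distinct first coordinates.

Both follow from bounded differences, since each part contains $m$ clique vertices in expectation, and the expected number of distinct first coordinates is $(1-\exp(-1)+o(1))m$.

**Step 2: The planted function.** Draw fair signs $(h_k)$, and set
$$\Phi=\sum_{e=(k,j,v)\in S}h_k\phi_e .$$
For the analysis only, choose a code $z$ with $(u,z_{i,l}(u))\in S_{i,l}$ whenever this is possible. At least $2^{-dD}N$ cubes then receive planted labels. Let $g$ be the link for $S_0$. By (9), with probability $1-o(1)$ the signs are good and
$$\langle\Phi,g\circ f_z\rangle\gtrsim\sqrt{|S_0|}\,Nr^{d/2}\asymp\sqrt E.\tag{12}$$

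**Step 3: Gaussian observations.** Let $\theta=1/\log m$, and let $\varphi$ be the standard normal density. If edge $e$ is present, draw $Y_e\sim\mathcal N(\theta,1)$. Otherwise draw $Y_e$ from the density proportional to $(2\varphi(t)-\varphi(t-\theta))_+$. The negative part that is discarded lies in $t>(\log2)/\theta$ and has negligible mass. So, given $S$, the vector $Y$ is within negligible total variation of $\mathcal N(\theta\mathbf 1_S,I)$.

Divide $\mathcal B$ into $M=m^A$ equal cubes $P$, where $A$ is a large multiple of $d$. Define
$$U_{P,e}=\sqrt{M/2}\;h_k\int_P\phi_e .$$
By (8) and Cauchy–Schwarz, $\|U\|_{\mathrm{op}}\le1$. For a fresh standard Gaussian vector $Z$, compute
$$X=UY+(I-UU^{\mathsf T})^{1/2}Z .$$
Up to the negligible error above, the $X_P$ are independent normals with variance $1$ and mean $\theta\bar\Phi(P)/\sqrt{2M}$. Here $\bar\Phi$ is obtained by averaging $\Phi$ over each cube.

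Let $\ell=\lceil\log M\rceil$. For each $P$, draw fresh standard normals $Z_1,\dots,Z_\ell$ with average $\bar Z$, and form the *copies* $X_P/\sqrt\ell+Z_t-\bar Z$ for $t\in[\ell]$. These are independent with law
$$\mathcal N(\tau\bar\Phi(P),1),\qquad\tau=\theta/\sqrt{2M\ell}.$$

**Step 4: Samples.** Draw $M$ uniform points of $\mathcal B$. For each point, consume the next unused copy for its cube, and keep the point if that copy is positive. With probability $1-o(1)$, no cube runs out of copies.

The function $\Phi$ and its gradient are bounded by a power of $m$ that does not depend on $A$. So $\tau\|\Phi\|_\infty=o(1)$ for large $A$, and with probability $1-o(1)$ at least $n=\lfloor M/3\rfloor$ points are kept.

Given $S$ and $h$, the first $n$ kept points are within total variation $o(1)$ of an i.i.d. sample from the distribution $\nu$ with density proportional to $\Psi(\tau\bar\Phi)$, where $\Psi$ is the standard normal distribution function. Since $\int\Phi=0$,
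$$\frac{d\nu}{d\lambda}=1+\sqrt{2/\pi}\,\tau\bar\Phi+O(\tau^2\|\Phi\|_\infty^2).$$
Thus $\nu\in\mathcal D$, and $\nu=\lambda$ under the null.

For large $A$, both $\|\Phi-\bar\Phi\|_\infty$ and $\tau\|\Phi\|_\infty^2$ are at most $1/m$. Under the alternative, (10), (11) and (12) then give, with probability $1-o(1)$,
$$\mathcal{KMS}_1(\lambda,\nu)\gtrsim\frac{\delta\tau\sqrt E}{\sqrt{\log m}}\gtrsim n^{-1/2}m^{c_2/3}.$$
Since $n\asymp m^A$, this exceeds $n^{-1/\gamma}$ for some fixed $\gamma>2$.

Every step of the reduction takes polynomial time. A polynomial-time test attaining this $\gamma$, applied to the kept points and $n$ fresh uniform points, would detect the clique with vanishing error. This contradicts Assumption 4.3. ∎
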